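# Noisy Rewards Yield Finite-Sample Confidence Intervals for Off-Policy Evaluation with Arbitrary Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to quantify uncertainty in off-policy evaluation is to perturb the logged rewards, refit the $Q$-function, and report the spread of the resulting estimates. We prove that this has a finite-sample guarantee for every regression method, including neural networks trained by any optimizer. If each regression target receives Gaussian noise with standard deviation 1.51 times its half-range, then the range of $B$ reruns on one dataset covers the median of the estimator with probability at least $1-2/(B+1)$. An explicit average of rerun quantiles covers its *expectation* at any prescribed level, and therefore covers the true policy value whenever the estimator is unbiased. These statements require no smoothness, stability, complexity or data coverage condition. They follow from an exact Gaussian comparison inequality for adaptive noisy queries, whose constant $\pi/2$ is optimal. We also show that bounded noise of any magnitude cannot give such a guarantee for the expectation.

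## 1 Introduction

Before a policy is deployed, its value often has to be estimated from experience logged by other policies. This is the problem of *off-policy evaluation* (OPE), and in safety-critical applications the estimate is of little use without a confidence interval. In large environments the usual estimator is *fitted $Q$-evaluation* (FQE) with a neural network. Its output is the result of a long non-convex computation, and almost nothing is known about its sampling distribution.

Kostrikov and Nachum [1] studied Efron's bootstrap for this problem. Their guarantees are asymptotic and rest on Hadamard differentiability. Without a strong coverage assumption, they concern the value targeted by a regularized estimator. To correct under-coverage in small samples, the authors added noise to the rewards. By analogy with bandit algorithms, they asserted that noise of standard deviation $R_{\max}/(1-\gamma)$ would be enough, and they found that noise improves coverage with neural networks. No proof was given. Later theory for bootstrapped OPE has remained asymptotic, and treats tabular, linear or differentiable parametric models [2–5].

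There is good reason to doubt that noise can work for arbitrary learners. The sampling errors of $n$ regression targets form a vector of norm about $\sqrt n$, so noise of constant size does not hide the dataset. Accordingly, analyses of randomized value functions inflate the noise by a factor that grows with the complexity of the function class [6, 7].

In this paper we show that no inflation is needed. Our main result is an inequality which says that reruns of *any* noisy learner on a common dataset agree no more than correlated Gaussian variables do. It has no error term. From it we derive finite-sample intervals for the median and the expectation of the learner's output. The second is an empirical concentration inequality that needs no Lipschitz constant and no bound on the output. It leaves bias as the only way to miss the true value, and we give classes of estimators for which the bias is controlled exactly. Finally, we show that the noise level is optimal to within 1.6%, and that the bounded noise of [1] cannot replace Gaussian noise.

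## 2 Background

We consider a Markov decision process with initial distribution $\mu_0$ and discount $\gamma\in[0,1)$. The target policy is $\pi_e$, and $\pi$ without a subscript is the circle constant. Write $Q(s,\pi_e)=\mathbb E_{a\sim\pi_e(s)}Q(s,a)$. The Bellman operator and the normalized value are
$$\mathcal BQ(s,a)=\mathbb E[r+\gamma Q(s',\pi_e)\mid s,a],\qquad \rho=(1-\gamma)\,\mathbb E_{\pi_e}\sum_{t\ge0}\gamma^tr_t .$$
We denote the normalized discounted occupancy of $\pi_e$ by $d^e$.

The dataset consists of tuples $(s_i,a_i,r_i,s_i')$, $i\le n$. We call $(s_i,a_i)$ the *input* and $X_i=(r_i,s_i')$ the *record*.

**Assumption 1 (Bounded rewards).** $|r|\le R_{\max}$. We write $V=R_{\max}/(1-\gamma)$.

**Assumption 2 (Independent records).** Given all inputs, the records are independent, and $X_i$ follows the environment's law at $(s_i,a_i)$.

Assumption 2 holds in the sampling model of [1]. The inputs are arbitrary, and all probabilities and expectations below are conditional on them.

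> **Algorithm 1: Fitted $Q$-evaluation with noisy rewards.**
>
> **Inputs:** a bounded $Q_0$; batches $\mathcal I_1,\dots,\mathcal I_K$, grouped into consecutive *passes* so that the batches within a pass are disjoint; a multiplier $\sigma_\ell$ for each pass $\ell$.
>
> For $k=1,\dots,K$, with $\ell$ the current pass:
> 1. Choose a radius $c_k\ge R_{\max}+\gamma\|Q_{k-1}\|_\infty$ without looking at the records. If $Q_{k-1}$ is clipped to $[-V,V]$, take $c_k=V$.
> 2. For $i\in\mathcal I_k$, draw a fresh $g_{ki}\sim N(0,1)$ and set $y_{ki}=(r_i+\sigma_\ell c_kg_{ki})+\gamma Q_{k-1}(s_i',\pi_e)$.
> 3. Compute a bounded $Q_k$ from the inputs, the targets so far and a random seed, **by any method**.
>
> **Return** $T=(1-\gamma)\,\mathbb E_{s_0\sim\mu_0}Q_K(s_0,\pi_e)$.

Step 3 may include resampling, weight decay, early stopping or model selection. With a single pass, each reward is perturbed once. Our analysis uses only the way in which the algorithm accesses the records.

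**Definition 1 (Noisy learner).** Let $X_1,\dots,X_n$ be independent elements of standard Borel spaces. A *query* consists of an index $i$, a radius $c>0$, and a function $\phi$ into a Euclidean space whose range has diameter at most $2c$. In pass $\ell$ the answer is $\phi(X_i)+\sigma_\ell c\,g$, where $g$ is a fresh standard Gaussian vector.

A *noisy learner of level $\sigma$* makes a fixed finite number of passes, with fixed multipliers satisfying $\sum_\ell\sigma_\ell^{-2}\le\sigma^{-2}$. It queries each record at most once per pass. Each query is a measurable function of an independent seed and the earlier answers. The seed and the answers form the *transcript*, and the output $T$ is a real function of the transcript.

Algorithm 1 is a noisy learner. If $\mu_0$ is known only through independent samples, one treats them as further records and averages the answers to the queries $Q_K(s_0,\pi_e)$. Training any model with clipped, noisy gradients is another example. There a record can be a whole independent trajectory, and no conditioning on inputs is needed.

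A *rerun* executes the learner on the same records with new noise and a new seed. We write $\Pr^*$ for probability over a rerun, and $\hat q(u)=\inf\{t:\Pr^*(T\le t)\ge u\}$ for the rerun quantiles. Unstarred $\Pr$ and $\mathbb E$ also average over the records. Finally, $Z$ is standard normal with distribution function $\Phi$ and density $\varphi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 3 Establishing the Validity of Noisy Rewards

Reruns show how often an event occurs on the dataset at hand. Our first result relates this to how often it occurs on fresh data.

**Theorem 1 (Gaussian comparison).** *Consider a noisy learner of level $\sigma$, and set*
$$\lambda^2=\exp\Big(\frac{\pi}{2\sigma^2}\Big)-1. \tag{1}$$
*Let $E$ be any event determined by the transcript, and let $p=\Pr(E)$. For every continuous convex $\psi:[0,1]\to\mathbb R$,*
$$\mathbb E\,\psi\big({\Pr}^*(E)\big)\le\mathbb E\,\psi\Big(\Phi\big(\sqrt{1+\lambda^2}\,\Phi^{-1}(p)+\lambda Z\big)\Big). \tag{2}$$

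*Proof.* (Sketch) We reverse the roles of data and transcript, and ask how far the answers can move the posterior probability of an event about the data. When one answer is revealed in continuous time, that probability moves no faster than the probability of a half-line under a Gaussian observation. A functional form of this bound passes from one record to $n$ records without loss, even when the queries are adaptive. After each pass the posterior is again a product measure, so the argument can be repeated. The full proof is in the appendix. ∎

The level
$$\sigma_*=\sqrt{\pi/(2\log2)}=1.5053\ldots$$
is special. It gives $\lambda=1$, and at $p=1/2$ the variable on the right of (2) is then uniform on $[0,1]$.

**Theorem 2 (Intervals for the median).** *Let $\theta$ be a median of $T$, and let $\sigma\ge\sigma_*$.*

*(a) For independent reruns $T_1,\dots,T_B$, each of the events $\min_bT_b>\theta$ and $\max_bT_b<\theta$ has probability at most $1/(B+1)$.*

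*(b) For $0<u<1/2$, each of the events $\hat q(u)>\theta$ and $\hat q(1-u)<\theta$ has probability at most $2u$.*

*(c) If $\sigma\ge1.72$, then $[\hat q(0.025),\hat q(0.975)]$ covers $\theta$ with probability at least $0.95$.*

*Proof.* See the appendix. ∎

Thus the range of 39 reruns is a 95% interval, for every network and every sample size. The noise level suggested in [1] corresponds to $\sigma=1$, so it had the right order.

### 3.1 Covering the Expectation

Bias is usually understood through expectations, and an interval for the median says nothing about them. Rare datasets can produce extreme outputs and pull the mean far from the median. However, Theorem 1 holds for all $p$, so an output that is rare on fresh data leaves a quantifiable trace in the tails of the reruns. We use this by averaging rerun quantiles over a random level. For $\alpha\in(0,1)$, let
$$W=\lambda z_{\alpha/2}+\sqrt{1+\lambda^2}\,|Z|,\qquad L_\alpha=\mathbb E_W\,\hat q\big(\Phi(-W)\big),\qquad U_\alpha=\mathbb E_W\,\hat q\big(\Phi(W)\big). \tag{3}$$
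The endpoints are allowed to be infinite.

**Theorem 3 (Intervals for the expectation).** *For every noisy learner of level $\sigma>0$ with $\mathbb E|T|<\infty$,*
$$\Pr(L_\alpha>\mathbb ET)\le\alpha,\qquad \Pr(U_\alpha<\mathbb ET)\le\alpha .$$

*Proof.* (Sketch) Fix a set of datasets of probability at least $\alpha$. Theorem 1 implies that, even conditionally on this set, $\hat q(\Phi(-W))$ is stochastically smaller than an unconditioned copy of $T$. Hence $L_\alpha$ cannot exceed $\mathbb ET$ throughout the set. See the appendix. ∎

The interval needs no scale parameter. If the reruns are $N(\bar T,s^2)$ and $\sigma=\sigma_*$, it equals
$$\bar T\pm\big(z_{\alpha/2}+2/\sqrt\pi\big)s .$$
For a sample mean, this is asymptotically $\sigma_*$ times as wide as Hoeffding's interval as $\alpha\to0$. Yet the same formula applies to every integrable statistic of the noisy data. For example, if $X_i\in[-1,1]$ and $F$ is a multilinear polynomial of any degree, the choice $T=F(X+\sigma g)$ gives an interval for $F(\mathbb EX)$.

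Formula (3) uses the exact law of a rerun, which is a matter of computation and needs no further data. If $T\ge t_0$ for a known $t_0$, finitely many reruns suffice. Raise the empirical distribution function of $B$ reruns by $\sqrt{\log(1/\alpha')/(2B)}$ on $[t_0,\infty)$, cap it at one, and use its quantiles in $L_\alpha$. For $\alpha'\le1/2$, the raised function dominates the true rerun distribution function with probability at least $1-\alpha'$ [8]. The resulting bound therefore fails with probability at most $\alpha+\alpha'$.

### 3.2 Covering the True Value

Let $Q_k^e=\mathcal B^k0$ be the $k$-step value function, and let $y_k^e$ be the vector of its values on batch $\mathcal I_k$.

**Theorem 4 (Intervals for the policy value).** *Run Algorithm 1 at level $\sigma$ under Assumptions 1 and 2.*

*(a) For any regression method with $\mathbb E\|Q_K\|_\infty<\infty$, put $\bar Q=\mathbb EQ_K$. If $|\mathbb E_{d^e}[\bar Q-\mathcal B\bar Q]|\le\beta$, then*
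$$\Pr(L_\alpha-\beta\le\rho\le U_\alpha+\beta)\ge1-2\alpha.$$

*For (b) and (c), suppose there is one pass, $Q_0=0$, and $c_k=R_{\max}+\gamma\|Q_{k-1}\|_\infty$. Suppose also that $Q_k=\mathcal A_k(y_k)$, for maps determined by the inputs with $\|\mathcal A_k(y)\|_\infty\le C(1+\|y\|)$ for some finite $C$.*

*(b) If each $\mathcal A_k$ is linear and $\mathcal A_k(y_k^e)=Q_k^e$, the conclusion of (a) holds with $\beta=\gamma^KR_{\max}$.*

*(c) If each $\mathcal A_k(y)(s,a)$ is concave and nondecreasing in $y$, and $\mathcal A_k(y_k^e)\le Q_k^e$, then*
$$\Pr(L_\alpha-\gamma^KR_{\max}\le\rho)\ge1-\alpha.$$

*Proof.* See the appendix. ∎

Part (a) involves only the Bellman error of the *average* fit. The variability of individual fits, however large, is accounted for by the interval.

Part (b) covers least squares with bounded features of any dimension, provided that they realize the functions $Q_k^e$ and the batch Gram matrices are invertible. It needs no Bellman completeness, eigenvalue bound or further burn-in. By linearity, the reruns are centered at the ordinary noiseless FQE estimate. Poor extrapolation widens the interval, partly through the radii $c_k$, but does not affect its validity.

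Part (c) needs no coverage at all. It includes tabular averaging with unvisited pairs set to $-V$. It also includes nearest-neighbor averaging minus a valid Lipschitz penalty, and pointwise minima of such rules.

### 3.3 The Amount and Type of Noise

**Theorem 5 (Necessity of the conditions on the noise).**

*(a) The constant $\pi/2$ in (1) cannot be lowered. Moreover, Theorem 2(b) fails for every $\sigma<1/\Phi^{-1}(3/4)=1.4826\ldots$. Both statements hold for an instance of Algorithm 1 with radius $V$ whose output is symmetric about $\rho$.*

*(b) Fix $n$, $\varepsilon>0$ and any bounded distribution of additive reward noise. There are a one-state environment and an unbiased estimator based on the perturbed rewards such that, with probability at least $1-\varepsilon$, all reruns return the same number, different from $\rho$. This holds with or without bootstrap resampling.*

*Proof.* See the appendix. ∎

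Part (a) shows that the horizon factor in $V$ is needed, and that $\sigma_*$ is within 1.6% of the best threshold for Theorem 2(b). Part (b) applies to the three-point perturbation of [1] at every magnitude. It does not rule out that perturbation for particular estimators.

The noise must also be fresh in each pass. If one perturbation is reused, a learner can subtract two targets and observe a noiseless function of $s'$.

## 4 Related Work

Asymptotic validity of bootstrapped OPE is known for tabular models [1, 4, 5], linear FQE [2] and differentiable parametric FQE [3]. Finite-sample intervals have been obtained from concentration inequalities tailored to a function class, such as a kernel class [9] or a linear one [10]. These concern the true value under realizability, but they do not apply to a general training procedure. For the linear estimators of Theorem 4(b), self-normalized martingale inequalities [11] offer another route. That route uses the explicit linear weights of the estimator, which Theorems 1–3 do not need.

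Perturbed rewards originate in work on exploration [12, 6, 7]. The reinforcement learning analyses there allow adaptively collected data and establish optimism for the true value, with noise that grows with a dimension or complexity measure. We assume independent records and separate sampling error from bias. This is what permits an absolute constant.

In statistics, intervals formed from the range of several estimates go back to Hartigan [13]. The HulC [14] applies this idea to disjoint subsamples, and covers the median of any estimator trained on a fraction of the data. It needs no noise and will often be shorter than the range in Theorem 2(a). It does not, however, train on all inputs or guarantee coverage of the expectation. Austern and Syrgkanis [15] obtain asymptotic intervals for the expectation of a general statistic under bounds on three derivatives. That noisy algorithms behave similarly on independent datasets is also a theme of work on privacy and replicability [16].

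Theorem 1 is an analogue of Borell's noise stability theorem [17] for bounded data and adaptive queries. The martingale comparison in our proof is due to Eldan [18], and related localization arguments on the Boolean cube appear in [19]. The functional form and its use in induction come from Mossel and Neeman [20] and De, Mossel and Neeman [21]. The agreement of several noisy copies was studied in [22]. The factor two in Theorem 2(b) follows Meng [23], and (3) is a distortion of the kind introduced by Wang [24]. Our contributions are the exact comparison for adaptive multi-pass learners, with no low-influence condition, and its use for inference on expectations and policy values.

## 5 Conclusion

Gaussian reward noise turns reruns of any fitted $Q$-evaluation procedure into finite-sample confidence intervals for that procedure's median and expectation. Theorem 1 also applies to policy optimization. Suppose that a noisy learner of level $\sigma_*$ finds a policy of true value at least $v$ with probability at least $1/2$. The proof of Theorem 2(a) shows that one of $B$ reruns on the same data does so with probability at least $B/(B+1)$.

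Several limitations remain. The intervals concern the noisy learner, whose bias may differ from that of its noiseless version. The noise scales with the range of the targets, which can be much larger than their standard deviation. We have not treated adaptively logged data or run experiments. The exact threshold for Theorem 2(b), which lies between 1.4826 and 1.5054, is open.

## Broader Impact

These guarantees account for sampling error, and they do not remove bias. A network that extrapolates consistently but wrongly can produce a narrow interval around a wrong value. Decisions about deployment should therefore also rest on a bias argument, such as those in Theorem 4.

## A Proofs

### A.1 Convex Order and the Gaussian Benchmark

Write $U\preceq U'$ if $\mathbb E\psi(U)\le\mathbb E\psi(U')$ for all convex $\psi$. We use two standard facts [25, Section 3.A]. First, $\preceq$ is preserved by independent sums. Second, for variables with equal means, $U\preceq U'$ holds exactly when the quantile functions satisfy
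$$\int_{1-b}^1F_U^{-1}\le\int_{1-b}^1F_{U'}^{-1}\quad\text{for all }b\in[0,1].$$
The left side is the maximum of $\mathbb E[Uk]$ over random variables $k\in[0,1]$ of mean $b$. The maximum is attained by a function of $U$. For $U=Z$ it equals $I(b):=\varphi(\Phi^{-1}(b))$.

For $\tau>0$, let $G,G'$ be standard normals with correlation $\sqrt{1-e^{-\tau}}$. Define
$$J_\tau(a,b)=\Pr\big(G\le\Phi^{-1}(a),\,G'\le\Phi^{-1}(b)\big),\qquad N_\tau(a)=\Phi\big(e^{\tau/2}\Phi^{-1}(a)+\sqrt{e^\tau-1}\,Z\big).$$
The function $J_\tau$ is continuous and symmetric, and $J_\tau(a,b)\ge ab$. The variable $N_\tau(a)$ is the conditional probability of $\{G\le\Phi^{-1}(a)\}$ given $G'=-Z$. So it has mean $a$, and its upper quantile integral is $J_\tau(a,b)$. Consequently, for $U\in[0,1]$ of mean $a$,
$$U\preceq N_\tau(a)\iff \mathbb E[Uk]\le J_\tau(a,\mathbb Ek)\ \text{ for all random }k\in[0,1], \tag{4}$$
and it suffices to check functions $k$ of $U$.

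**Lemma 1.** *If $\zeta$ takes values in an interval of length 2, then $\zeta-\mathbb E\zeta\preceq\sqrt{\pi/2}\,Z$.*

*Proof.* Translate so that $|\zeta|\le1$. For $k\in[0,1]$ of mean $b$,
$$\operatorname{Cov}(k,\zeta)\le\mathbb E|k-b|\le2b(1-b).$$
It remains to show that $D(b)=I(b)-\sqrt{8/\pi}\,b(1-b)$ is nonnegative. By symmetry, take $b\le1/2$. We have $D(0)=D(1/2)=D'(1/2)=0$. The second derivative $D''=2\sqrt{8/\pi}-1/I$ is increasing, and is positive at $1/2$. Thus $D$ is first concave and then convex. On the convex part it lies above its tangent at $1/2$, which is zero. On the concave part it is nonnegative at both endpoints, and hence throughout. ∎

**Lemma 2.** *The operators $S_s\psi(a)=\mathbb E\psi(N_s(a))$ form a semigroup that preserves continuous convex functions on $[0,1]$. For smooth $\psi$, the function $u(s,a)=S_s\psi(a)$ satisfies $\partial_su=\frac12I(a)^2\partial_a^2u$ for $0<a<1$.*

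*Proof.* In the coordinate $x=\Phi^{-1}(a)$, $S_s$ is the semigroup of the diffusion with drift $x/2$ and unit volatility. Its generator is $\frac12(\partial_x^2+x\partial_x)=\frac12I(a)^2\partial_a^2$. For smooth $\psi$, differentiating and completing the square in the Gaussian integral gives
$$\partial_aS_s\psi(a)=\mathbb E\,\psi'\Big(\Phi\big(e^{-s/2}x+\sqrt{1-e^{-s}}\,Z\big)\Big).$$
This is nondecreasing in $a$ when $\psi$ is convex. Continuity at the endpoints follows from dominated convergence. General continuous convex $\psi$ are uniform limits of convex polynomials. ∎

### A.2 Proof of Theorem 1

We treat one query, then one pass, then several passes. Dividing each answer by its radius, we may take $c=1$.

**One query.** Let $Y=\phi(X)+\sigma g$, where the range of $\phi$ has diameter at most 2. Put $\tau=\pi/(2\sigma^2)$. We claim that for all measurable $f,k$ with values in $[0,1]$,
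$$\mathbb E\,J_\tau\big(f(X),k(Y)\big)\le J_\tau\big(\mathbb Ef(X),\mathbb Ek(Y)\big). \tag{5}$$

By continuity, assume $0<f<1$. Introduce an independent standard normal $G$ and the event $A=\{G\le\Phi^{-1}(f(X))\}$. For $t\in[0,1]$, observe
$$dO_t=\sigma^{-1}\phi(X)\,dt+d\omega_t,\qquad dO'_t=v_tG\,dt+d\omega'_t,\qquad v_t=\sqrt\tau\,e^{\tau t/2},$$
where $\omega,\omega'$ are independent standard Brownian motions and $O_0=O_0'=0$. Let $\mathcal F_t$ be the filtration of the observations. Given $\mathcal F_t$, the variables $X$ and $G$ are independent, and $G$ is normal with variance $(1+\int_0^tv_s^2ds)^{-1}=e^{-\tau t}$.

Put $M_t=\Pr(A\mid\mathcal F_t)\in(0,1)$ and $h_t=(\phi(X)/\sigma,\,v_tG)$. The filtering equation for a static signal with square-integrable observation drift [26, Theorem 8.1] states that $M$ is a continuous martingale with
$$d\langle M\rangle_t=\big\|\operatorname{Cov}(\mathbf 1_A,h_t\mid\mathcal F_t)\big\|^2dt .$$

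Fix a unit vector $w=(w_1,w_2)$ and condition on $\mathcal F_t$. The centered version of $\langle w,h_t\rangle$ is a sum of two independent terms. The first has range of length at most $2\|w_1\|/\sigma$, so Lemma 1 bounds it in convex order by $N(0,\tau\|w_1\|^2)$. The second is exactly $N(0,\tau w_2^2)$. The sum is therefore $\preceq\sqrt\tau Z$, and its covariance with $\mathbf 1_A$ is at most $\sqrt\tau I(M_t)$. Maximizing over $w$ gives
$$d\langle M\rangle_t\le\tau I(M_t)^2dt .$$

For smooth convex $\psi$, take $u$ as in Lemma 2. By Itô's formula, the bounded process $u(\tau(1-t),M_t)$ has drift
$$\tfrac12\,\partial_a^2u\cdot\big(d\langle M\rangle_t-\tau I(M_t)^2dt\big)\le0 .$$
It is thus a supermartingale, and $\mathbb E\psi(M_1)\le S_\tau\psi(M_0)$. In other words, $M_1\preceq N_\tau(\mathbb Ef)$.

We may realize $Y$ as $\sigma O_1$. Let $G'$ be $\int_0^1v_t\,dO_t'$, scaled to unit variance. The pair $(G,G')$ is independent of $(X,Y)$ and has correlation $\sqrt{1-e^{-\tau}}$. The event $A'=\{G'\le\Phi^{-1}(k(Y))\}$ belongs to $\mathcal F_1$ and has probability $\mathbb Ek$. By (4),
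$$\mathbb EJ_\tau(f(X),k(Y))=\Pr(A\cap A')=\mathbb E[M_1\mathbf 1_{A'}]\le J_\tau(\mathbb Ef,\mathbb Ek).$$
This proves (5).

**One pass.** Fix the seed, and add constant queries so that each record is queried exactly once. We show by induction on $n$ that (5) holds, with the same $\tau$, when $X$ is the vector of all records and $Y$ is the vector of all answers in the pass. The case $n=0$ is trivial.

Let the first query concern $X_i$ and have answer $Y_1$. Given $(X_i,Y_1)$, the other records keep their original product law. The rest of the pass is a strategy on those records that depends only on $Y_1$. Hence
$$\mathbb E[f(X)\mid X_i,Y_1]=f_1(X_i),\qquad \mathbb E[k(Y)\mid X_i,Y_1]=k_1(Y_1)$$
for some functions $f_1,k_1$. The induction hypothesis, followed by the one-query case, gives
$$\mathbb EJ_\tau(f(X),k(Y))\le\mathbb EJ_\tau(f_1(X_i),k_1(Y_1))\le J_\tau(\mathbb Ef,\mathbb Ek).$$

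Since $J_\tau(a,b)\ge ab$, we obtain $\mathbb E[f(X)k(Y)]\le J_\tau(\mathbb Ef,\mathbb Ek)$ for all $k$. By (4),
$$\mathbb E[f(X)\mid Y]\preceq N_\tau(\mathbb Ef). \tag{6}$$

**Several passes.** Put $\tau_\ell=\pi/(2\sigma_\ell^2)$ and $\tau=\pi/(2\sigma^2)$. After adding an uninformative pass if necessary, $\sum_\ell\tau_\ell=\tau$. Let $\mathcal H_\ell$ be the transcript through pass $\ell$, with $\mathcal H_0$ the seed. Let $m_\ell=\mathbb E[f(X)\mid\mathcal H_\ell]$, so that $m_0=\mathbb Ef$.

A transcript determines all the queries that produced it. Its likelihood is a product of Gaussian factors, each involving a single record. The records are therefore still independent given $\mathcal H_{\ell-1}$. Applying (6) conditionally gives
$$\mathbb E[\psi(m_\ell)\mid\mathcal H_{\ell-1}]\le S_{\tau_\ell}\psi(m_{\ell-1})$$
for every continuous convex $\psi$. Lemma 2 allows us to iterate this inequality. The final posterior mean $m$ thus satisfies $m\preceq N_\tau(\mathbb Ef)$.

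For a transcript event $E$ of probability $p$, (4) and the symmetry of $J_\tau$ now give
$$\mathbb E\big[f(X){\Pr}^*(E)\big]=\mathbb E[m\mathbf 1_E]\le J_\tau(p,\mathbb Ef).$$
This holds for every $f$ with values in $[0,1]$. Using (4) once more yields $\Pr^*(E)\preceq N_\tau(p)$. Since $e^\tau=1+\lambda^2$, this is (2). ∎

### A.3 Proof of Theorem 2

We first record a consequence of Theorem 1 that is also needed for Theorem 3.

**Lemma 3.** *Let $E$ be a transcript event of probability $p$, and let $A$ be an event about the records with $\Pr(A)\ge\alpha>0$. For every continuous, concave, nondecreasing $H$ on $[0,1]$,*
$$\mathbb E\big[H({\Pr}^*(E))\mid A\big]\ge\mathbb E\big[H(N_\tau(p))\mid Z\le-z_\alpha\big].$$

*Proof.* For any constant $c$, the function $(c-H)_+$ is convex. By Theorem 1, the left side is at least
$$c-\alpha^{-1}\mathbb E\big(c-H({\Pr}^*(E))\big)_+\ \ge\ c-\alpha^{-1}\mathbb E\big(c-H(N_\tau(p))\big)_+ .$$
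The variable $H(N_\tau(p))$ is nondecreasing in $Z$. Taking $c$ to be its value at $Z=-z_\alpha$ turns the last expression into the claimed bound. ∎

A learner of level $\sigma\ge\sigma_*$ also has level $\sigma_*$. In (a) and (b) we may therefore take $\lambda=1$, so that $N_\tau(1/2)=\Phi(Z)$ is uniform.

(a) The event $E=\{T>\theta\}$ has probability $p\le1/2$. By Theorem 1,
$$\Pr(\min_bT_b>\theta)=\mathbb E\big[{\Pr}^*(E)^B\big]\le\mathbb E\big[N_\tau(p)^B\big]\le\mathbb E\big[\Phi(Z)^B\big]=\frac1{B+1}.$$
For the maximum, use $E=\{T<\theta\}$.

(b) Let $E$ be $\{T\le\theta\}$ or $\{T\ge\theta\}$, so that $p\ge1/2$. The corresponding failure event is contained in $A=\{\Pr^*(E)\le u\}$. If $\Pr(A)\ge\alpha$, Lemma 3 with $H$ the identity gives
$$u\ge\mathbb E[\Phi(\lambda Z)\mid Z\le-z_\alpha]. \tag{7}$$
For $\lambda=1$ the right side is $\alpha/2$. Hence $\Pr(A)\le2u$.

(c) Take $u=\alpha=0.025$. For $\sigma\ge1.72$ we have $\lambda<0.8371$. Also $\mathbb E[Z\mid Z\le-z_\alpha]=-I(\alpha)/\alpha>-2.338$. Since $\Phi$ is convex on the negative half-line, Jensen's inequality shows that the right side of (7) exceeds $\Phi(-1.958)>0.025$. So (7) is impossible, and each failure event has probability below $0.025$. ∎

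### A.4 Proof of Theorem 3

Write $z=z_{\alpha/2}>0$ and $s=\sqrt{1+\lambda^2}=e^{\tau/2}$. Let $\tilde T=\hat q(\Phi(-W))$, with $W$ independent of the records. Given the records, $\tilde T$ has mean $L_\alpha$ and distribution function $t\mapsto H(\Pr^*(T\le t))$, where
$$H(u)=\min\Big\{1,\ 2\Phi\Big(\frac{\Phi^{-1}(u)+\lambda z}{s}\Big)\Big\}.$$

The function $H$ is continuous and nondecreasing, and we check that it is concave. Put $y=\Phi^{-1}(u)$. For $y<-\lambda z$, the derivative $H'(u)$ is proportional to $\varphi((y+\lambda z)/s)/\varphi(y)$. The logarithmic derivative of this ratio in $y$ is $y(1-s^{-2})-\lambda zs^{-2}<0$. For $y\ge-\lambda z$, $H$ equals one.

Next we claim that for every $p\in[0,1]$,
$$\mathbb E\big[H(N_\tau(p))\mid Z\le-z_\alpha\big]\ge p. \tag{8}$$
The cases $p=0,1$ are immediate. Otherwise put $x=\Phi^{-1}(p)$, so that
$$H(N_\tau(p))=\min\Big\{1,\ 2\Phi\Big(x+\frac\lambda s(Z+z)\Big)\Big\}.$$

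Suppose that $x\le0$. Given $Z\le-z_\alpha$, we have $Z\ge-z$ with probability $1/2$. On that event $H(N_\tau(p))\ge2p$, which proves (8).

Suppose that $x>0$. Since $\lambda<s$, we have $H(N_\tau(p))=1$ unless $Z<-z-x$. By log-concavity of $\Phi$, the conditional probability of this exception is
$$\frac{\Phi(-z-x)}{2\Phi(-z)}\le\frac{\Phi(-x)}{2\Phi(0)}=1-p .$$
This again proves (8).

Now let $A=\{L_\alpha>\mathbb ET\}$, and suppose that $\Pr(A)\ge\alpha$. Lemma 3 and (8), applied to $E=\{T\le t\}$, give
$$\Pr(\tilde T\le t\mid A)\ge\Pr(T\le t)\qquad\text{for every }t.$$
Thus, given $A$, the variable $\tilde T$ is stochastically smaller than $T$. In particular its positive part is integrable, and
$$\mathbb E[L_\alpha\mid A]=\mathbb E[\tilde T\mid A]\le\mathbb ET .$$
This contradicts the definition of $A$.

The upper bound follows by applying the result to $-T$. The choice between left and right quantiles is immaterial, because $W$ has a density. ∎

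### A.5 Proof of Theorem 4

(a) For every bounded $Q$, telescoping along a trajectory of $\pi_e$ gives
$$(1-\gamma)\,\mathbb E_{\mu_0}Q(s_0,\pi_e)-\rho=\mathbb E_{d^e}[Q-\mathcal BQ].$$
Taking $Q=\bar Q$ shows that $|\mathbb ET-\rho|\le\beta$. Now apply Theorem 3.

For (b) and (c), the growth condition gives $\mathbb E\|Q_k\|_\infty<\infty$ by induction. Put $\bar Q_k=\mathbb EQ_k$. The batches are disjoint, so $Q_{k-1}$ is independent of the records in $\mathcal I_k$. The added noise has conditional mean zero. Hence
$$\mathbb Ey_{ki}=(\mathcal B\bar Q_{k-1})(s_i,a_i).$$

(b) If $\bar Q_{k-1}=Q^e_{k-1}$, then $\mathbb Ey_k=y_k^e$, and linearity gives $\bar Q_k=\mathcal A_k(y_k^e)=Q_k^e$. By induction, $\mathbb ET$ is the normalized $K$-step value. This differs from $\rho$ by at most $\gamma^KR_{\max}$.

(c) If $\bar Q_{k-1}\le Q^e_{k-1}$, then $\mathbb Ey_k\le y_k^e$. Jensen's inequality and monotonicity give
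$$\bar Q_k\le\mathcal A_k(\mathbb Ey_k)\le\mathcal A_k(y_k^e)\le Q_k^e .$$
By induction, $\mathbb ET\le\rho+\gamma^KR_{\max}$.

In both cases Theorem 3 completes the proof. ∎

### A.6 Proof of Theorem 5

(a) Consider an environment with a single action. From the initial state it draws a uniform sign $\xi$, pays $\xi R_{\max}$, and moves to an absorbing state that pays $\xi R_{\max}$ forever. Thus $\rho=0$.

Log one transition from the initial state. Run one iteration, with $Q_0$ the true value function and radius $V$, and fit the single target exactly. The output is $T=R_{\max}(\xi+\sigma g)$. Its median is zero, and $\Pr^*(T\le0)=\Phi(-\xi/\sigma)$.

Apply (2) with $E=\{T\le0\}$ and $\psi(a)=|a-1/2|$. The left side is
$$\Phi(1/\sigma)-1/2\sim\varphi(0)/\sigma\qquad(\sigma\to\infty).$$
If $\pi/2$ in (1) is replaced by a constant $C$, the right side is asymptotic to $\varphi(0)\sqrt{2C/\pi}/\sigma$. Hence $C\ge\pi/2$.

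If $\sigma<1/\Phi^{-1}(3/4)$, choose $u$ with $\Phi(-1/\sigma)<u<1/4$. Whenever $\xi=1$ we have $\hat q(u)>0$. This has probability $1/2>2u$, which violates Theorem 2(b).

(b) Let $\eta$ be the noise variable and $b$ its essential supremum. Put $\kappa=\Pr(\eta>b-R_{\max})>0$. Consider one state and one action, with reward $R_{\max}$ with probability $\delta$ and zero otherwise. Then $\rho=\delta R_{\max}$.

Let $T$ be $R_{\max}/\kappa$ times the fraction of perturbed rewards that exceed $b$. Each perturbed reward exceeds $b$ with probability $\delta\kappa$, whether or not the tuples are resampled. Hence $\mathbb ET=\rho$. With probability $(1-\delta)^n$, all logged rewards are zero, and then every rerun returns $0\ne\rho$ almost surely. Taking $\delta=\min\{\varepsilon,1\}/n$ completes the proof. ∎
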